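\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\aff}{aff}

\newtheorem{lemma}{Lemma}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{#3}
\theoremstyle{named}
\newtheorem*{named}{}

\begin{document}

\title{A Sharp Threshold for Two-Sample Structural Change Detection\\ in Ising Models on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given samples from two Ising models on $p$ nodes, with degrees at most $d$ and edge weights of magnitude in $[\alpha,\beta]$, one must decide whether their graphs agree. Gangrade, Nazer and Saligrama used cliques to show that the sample cost grows at least like $e^{2\beta d}\log p$, up to lower order factors, and asked which graph classes make the problem hard. We answer this for $k$-degenerate graphs, for every $2\le k\le d$. There is a sharp threshold at $\beta\sqrt d=\sqrt k-\sqrt{k-1}$. For $\beta\le1$ and large $p$, the minimax sample complexity is $\Theta(\alpha^{-2}\log p)$ below the threshold. Above it, the complexity is $\Theta(e^{4\beta d}\alpha^{-2}\log p)$, which is also the cost of learning an arbitrary graph of degree $d$. The same lower bound holds on series-parallel graphs once $\beta^2d\ge3$. Thus the exponential factor in the earlier bound can be squared, and this is so even for planar networks of treewidth two. In these hard regimes we also show that detecting a change in a single edge takes $\Theta(e^{2\beta(d-1)}\coth^2\alpha\,\log p)$ samples.
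\end{abstract}

\section{Introduction}

An Ising model describes $p$ binary random variables through a weighted graph, whose edges record the direct dependencies between them. Recovering this graph from samples is the \emph{structure learning} problem. When a system is observed under two conditions, it is often enough to know whether the two graphs are the same. This is the \emph{structural change detection} problem. It can always be solved by learning both graphs, and one would like to know when it can be solved with less data.

Gangrade, Nazer and Saligrama \cite{GNS17} studied this question for models with degree at most $d$ and non-zero weights of magnitude in $[\alpha,\beta]$. Their main theorem says that each dataset must contain
\begin{equation}\label{eq:old}
\Omega\left(\frac{\log p}{\tanh^2\alpha}\right)\quad\text{and, if $d\ge4$ and $\beta(d-3)\ge\log d$,}\quad \Omega\left(\frac{e^{2\beta d}}{e^{4\beta}+d}\log\frac pd\right)
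\end{equation}
samples. The exponential bound comes from cliques on $d+1$ nodes. Many networks have some nodes of high degree but no dense subgraph, and the exponential bound says nothing about them. Accordingly, \cite[\S5]{GNS17} asks for which graph classes change detection is as hard as structure learning, and for which it is easy.

In this paper we prove a larger lower bound, on much smaller classes, and show that both the bound and its range of validity are sharp. We measure the density of a graph by its degeneracy $k$, so that $k=d$ is the setting of \cite{GNS17}. The behaviour is all-or-nothing. If $\beta\sqrt d$ is slightly smaller than $\sqrt k-\sqrt{k-1}$, then for large $p$ the problem costs no more than finding an isolated edge. If it is slightly larger, then the cost is multiplied by $e^{4\beta(d-1)}$, and restricting the degeneracy gains at most a constant factor when $\beta\le1$. For fixed $k$, the complexity therefore jumps by a factor $e^{\Theta(\sqrt d)}$ across the threshold.

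\subsection{Comparison to Prior Work}

The strongest earlier lower bounds for this problem that we know of are those of \cite{GNS17} and its sequel \cite{GNS20}. The sequel treats changes of many edges and obtains a factor $\alpha^{-2}$ alongside the exponential, at a polynomial cost in $d$. Its exponent is still $2\beta d$, and its low temperature ensembles are still built from cliques. The structure learning lower bound of Santhanam and Wainwright \cite{SW12} has a smaller exponent. Efficient learners need $e^{O(\beta d)}\log p$ samples up to polynomial factors \cite{VMLC16,KM17}, with exponent $6\beta d$ in \cite{VMLC16}. A sufficient condition with exponent $4\beta d$ and a factor $\alpha^{-4}$ is stated in \cite[Thm.~3(b)]{SW12}. The exponent $2\beta d$ had been considered tight on the strength of \cite[Thm.~3(a)]{SW12}. Our results contradict that statement, and we give a short counterexample to it in \S\ref{sec:remarks}.

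For graphs without cliques, the closest work is that of Shanmugam, Tandon, Dimakis and Ravikumar \cite{STDR14}. They join two nodes by many paths of length two, which gives learning lower bounds of order $\cosh(2\beta)^{d}$, roughly $e^{2\beta^2d}$ for small $\beta$. Bento and Montanari \cite{BM11} had observed that such paths imitate an edge at the scale $\beta\asymp d^{-1/2}$. At that scale $\cosh(2\beta)^d$ is a constant, whereas our factor is $e^{\Theta(\sqrt d)}$. Their graph is the first stage of our series-parallel construction. Planar ferromagnets that order at high temperature are constructed in \cite{JWB26}, which does not concern sample complexity.

Several of our tools are borrowed. Hiding a change in one of many disjoint blocks is the method of \cite{GNS17}. Saade, Krzakala and Zdeborov\'a \cite{SKZ17} bound correlations by the inverse of the Bethe Hessian, building on Fisher \cite{Fis67}. We estimate that matrix by the orientation argument that Hayes \cite{Hay06} used for the adjacency matrix. The test functions in our upper bounds are relatives of the interaction screening functions of \cite{VMLC16}.

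\medskip
\noindent\emph{Organisation:} The models and the problem are set up in \S\ref{sec:def}. The theorems are stated and discussed in \S\ref{sec:results} and proved in \S\ref{sec:proofs}, with one correlation estimate left to the appendix. Open questions are in \S\ref{sec:disc}.

\medskip
\noindent\emph{Notation:} Logarithms are natural, $D(Q\|P)$ is the Kullback--Leibler divergence, and $d_{\rm TV}$ is total variation distance. The letters $c,C$ denote positive absolute constants, and $c_\eps,C_\eps$ denote positive constants depending only on $\eps$. Their values may change between uses. The constants implicit in $\Theta_\eps$ also depend only on $\eps$.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Ising Models and Graph Classes}

The Ising model with weights $\theta=(\theta_{ij})$ is the law on $\{\pm1\}^p$ given by
\[
P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big).
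\]
Its graph $G(P_\theta)$ consists of the pairs with $\theta_{ij}\ne0$. A \emph{spin in field $h$} takes the value $x\in\{\pm1\}$ with probability $e^{hx}/(2\cosh h)$. Given all other coordinates, $X_i$ is a spin in the \emph{local field} $h_i=\sum_{j\ne i}\theta_{ij}X_j$.

Throughout, $2\le k\le d<p$ and $0<\alpha\le\beta$. Let $\cG_{p,d}$ be the set of graphs on $p$ nodes with maximum degree at most $d$. We use three subclasses.
\begin{itemize}
\item $\cD_{p,d,k}$ consists of the \emph{$k$-degenerate} graphs: the nodes can be deleted one by one so that each has at most $k$ remaining neighbours when deleted.
\item $\cO_{p,d,k}$ consists of the graphs whose edges can be oriented with all out-degrees at most $k$.
\item $\cS_{p,d}$ consists of the \emph{series-parallel} graphs, that is, those of treewidth at most two. These are planar.
\end{itemize}
We have $\cS_{p,d}\subseteq\cD_{p,d,k}\subseteq\cO_{p,d,k}$ and $\cD_{p,d,d}=\cG_{p,d}$. For a graph class $\cG$, let $\cI(\cG)$ be the set of Ising models with graph in $\cG$ and $\alpha\le|\theta_{ij}|\le\beta$ on every edge. The class $\cI_{p,d}(\alpha,\beta)$ of \cite{GNS17} is $\cI(\cG_{p,d})$.

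The threshold constant is
\begin{equation}\label{eq:bk}
b_k:=\sqrt k-\sqrt{k-1},\qquad\text{which satisfies}\quad b_k+\frac1{b_k}=2\sqrt k,\qquad \frac1{2\sqrt k}\le b_k\le\frac1{\sqrt k}.
\end{equation}

\subsection{The Change Detection Problem}

A detector $\phi$ receives $n_1$ samples from $P_1$ and $n_2$ samples from $P_2$, all independent, and outputs $0$ or $1$. Its risk over $\cG$ is
\[
\sup_{G(P_1)=G(P_2)}\P(\phi=1)+\sup_{G(P_1)\ne G(P_2)}\P(\phi=0),
\]
where $P_1,P_2$ range over $\cI(\cG)$. The detector is \emph{$\delta$-reliable} if its risk is less than $\delta$. We always take $0<\delta\le1/2$. Let $n^*(\cG)$ be the least $n$ for which a $\delta$-reliable detector exists with $n_1=n_2=n$.

In the \emph{single-edge problem}, the first supremum is restricted to $P_1=P_2$. The second is restricted to pairs in which one model is obtained from the other by inserting one edge, with all other weights unchanged.

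\section{Theorem Statements and Nature of Results}\label{sec:results}

\subsection{Arbitrary Changes}

Our main result is the following lower bound.

\begin{named}[Theorem 1a]
Let $\eps\in(0,1]$, $\beta\sqrt d\ge(1+\eps)b_k$ and $p\ge(2d)^{C_\eps}$. Every $\delta$-reliable detector over $\cD_{p,d,k}$ has
\begin{equation}\label{eq:main}
\min(n_1,n_2)\ge c_\eps\,\frac{e^{4\beta(d-1)}}{\alpha\tanh\alpha}\,\log\frac p\delta .
\end{equation}
Over $\cG_{p,d}$, this holds for every $\beta$, with absolute constants.
\end{named}

\begin{named}[Theorem 1b]
Let $\beta^2d\ge3$ and $p\ge(2d)^5$. Every $\delta$-reliable detector over $\cS_{p,d}$ satisfies \eqref{eq:main}, with an absolute constant.
\end{named}

\noindent\emph{Proof sketch:} We build a \emph{lock}: a ferromagnet with two terminals of degree $d-1$ that disagree with probability $O(e^{-2\beta(d-1)})$, the least that their degree permits. We join two locks by two edges, and the change swaps the endpoints of these edges. A sample is informative only when both locks are broken, which squares the probability.

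The work lies in building locks out of sparse graphs. For Theorem 1a we stack layers in which each node has $k$ parents and nearly $d$ children. If the layers below induce a branching number $R<1$ on one layer, then they induce approximately
\[
\beta^2d\left(\frac k{1-R}-1\right)
\]
on the next. This map has no fixed point in $[0,1)$ precisely when $\beta\sqrt d>b_k$, and then some layer becomes ordered. For Theorem 1b we repeatedly use a weak lock to tie together the neighbours of the terminals of a stronger one.

\medskip
The next theorem shows that neither the threshold nor the exponent can be improved.

\begin{named}[Theorem 2a]
Let $\eps\in(0,1)$ and $\beta\sqrt d\le(1-\eps)b_k$. Then
\[
n^*(\cO_{p,d,k})\le\frac{C_\eps}{\alpha^2}\left(\log\frac p\delta+d\log\frac d\alpha\right).
\]
\end{named}

\begin{named}[Theorem 2b]
For all values of the parameters,
\[
n^*(\cG_{p,d})\le\frac{Ce^{4\beta d}}{\tanh^2\alpha}\left(\log\frac p\delta+d\,(1+\beta d+\log\coth\alpha)\right).
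\]
\end{named}

Both bounds are attained by learning the two graphs. The weights are unknown and may have either sign.

\begin{named}[Corollary 3]
Let $\eps\in(0,1)$, $\beta\le1$, $p\ge(2d)^{C_\eps}$ and $\log p\ge d(\beta d+\log(d/\alpha))$. Then
\[
n^*(\cD_{p,d,k})=\begin{cases}
\Theta_\eps\big(\alpha^{-2}\log(p/\delta)\big)&\text{if }\beta\sqrt d\le(1-\eps)b_k,\\[2pt]
\Theta_\eps\big(e^{4\beta d}\alpha^{-2}\log(p/\delta)\big)&\text{if }\beta\sqrt d\ge(1+\eps)b_k.
\end{cases}
\]
The second expression is also the order of $n^*(\cG_{p,d})$ for every $\beta\le1$, and of $n^*(\cS_{p,d})$ when $\beta^2d\ge3$.
\end{named}

\subsubsection{Remarks, and comparison with earlier bounds}\label{sec:remarks}

\begin{enumerate}
\item On $\cG_{p,d}$, the bound \eqref{eq:main} exceeds the exponential bound in \eqref{eq:old} by a factor of at least $c\,e^{2\beta d}/(\alpha\tanh\alpha)$, and it needs no condition on $\beta$. In exchange, $p$ must exceed a fixed power of $d$.

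\item A structure learner with error less than $\delta/4$ gives a $\delta$-reliable detector. Hence the rates in Corollary 3 are also those of structure learning. The two problems are equally hard, up to constants, on both sides of the threshold.

\item It is shown in \cite{GNS17} that every choice of $\alpha,\beta$ requires $\Omega(d^2(\log d)^{-2}\log p)$ samples over $\cG_{p,d}$. As $p\to\infty$, the most favourable choice over $\cD_{p,d,k}$ costs $\Theta(kd\log p)$. Indeed, if $\beta\sqrt d<2b_k$, then an isolated edge gives the factor $\alpha^{-2}\ge kd/4$. Otherwise Theorem 1a gives at least $e^{2\beta d}/\beta^2\ge d^2$. Theorem 2a with $\alpha=\beta=b_k/(2\sqrt d)$ attains the order $kd$.

\item Planar graphs have orientations with out-degree at most three. For $d\ge3$ they are therefore easy when $\beta\sqrt d\le(1-\eps)(\sqrt3-\sqrt2)$, while Theorem 1b applies to them when $\beta\sqrt d\ge\sqrt3$.
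\end{enumerate}

According to \cite[Thm.~3(a)]{SW12}, $O(d\,e^{2\beta d}\sinh^{-2}(\alpha/2)\log p)$ samples suffice for structure learning with known weights. This statement is used in \cite{GNS17} and extended in \cite[Thm.~2]{GNS20}, but it cannot hold as written. Take $\alpha=\beta=1$, and apply Lemma~\ref{lem:switch} below to two nodes joined by $d-1$ paths of length two. This gives two models on $2d+2$ nodes, with distinct graphs of degree at most $d$ and all weights equal to one, such that
\[
D(Q\|P)\le8\cosh(2)^{-2(d-1)}\le8e^{-2.6(d-1)}.
\]
By Pinsker's inequality, telling them apart takes $\Omega(e^{2.6d})$ samples. None of our proofs uses the statement in question.

\subsection{Single-Edge Changes}

The ensembles behind \eqref{eq:old} change only one edge. For this restricted problem we obtain the exact order, with no upper limit on the weights.

\begin{named}[Theorem 4]
The single-edge problem over $\cG_{p,d}$ has a $\delta$-reliable detector whenever
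\[
\min(n_1,n_2)\ge C\,\frac{e^{2\beta(d-1)}}{\tanh^2\alpha}\log\frac p\delta .
\]
In each setting of Theorems 1a and 1b, the same condition is necessary over the class considered there, with $C$ replaced by $c_\eps$ or $c$ respectively.
\end{named}

The exponent in \eqref{eq:old} is thus the right one for a change of one edge. Swapping the endpoints of two edges already doubles it.

\section{Proofs}\label{sec:proofs}

We first reduce all the lower bounds to the construction of locks. The two constructions follow, and then the upper bounds.

\subsection{Lower Bounding Technique}

The first lemma is a version of the lifting argument of \cite{GNS17}. A standard truncation lets us use the Kullback--Leibler divergence in place of the $\chi^2$-divergence.

\begin{lemma}\label{lem:lift}
Let $P,Q$ be Ising models with different graphs on $\nu\le p$ nodes, and let $r=\lfloor p/\nu\rfloor$. Let $\overline P$ consist of $r$ disjoint copies of $P$, padded with isolated nodes. Let $\overline Q_\mu$ be the same model with the $\mu$th copy replaced by $Q$. If these models lie in $\cI(\cG)$, then every $\delta$-reliable detector over $\cG$ has
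\[
\min(n_1,n_2)\ge\frac{\log(r/\delta)}{20\,D(Q\|P)}.
\]
If $Q$ is $P$ with one edge inserted, this also holds for the single-edge problem.
\end{lemma}

\begin{proof}
Write $n=\min(n_1,n_2)$ and $D=D(Q\|P)$. Draw the larger dataset from $\overline P$, and the smaller from $\overline P$ or from some $\overline Q_\mu$. The larger dataset is then only independent randomness. So every mixture of the laws $\overline Q_\mu^{\otimes n}$ is at total variation distance at least $1-\delta\ge1/2$ from $\overline P^{\otimes n}$. For a single $\mu$, Pinsker's inequality and the Bretagnolle--Huber inequality $1-d_{\rm TV}\ge\frac12e^{-nD}$ give
\begin{equation}\label{eq:two}
nD\ge\tfrac12,\qquad nD\ge\log\tfrac1{2\delta}.
\end{equation}

Suppose that $r>16$, and use the uniform mixture. Let $\Lambda=Q^{\otimes n}/P^{\otimes n}$, and let $\Lambda_\mu$ be its value on block $\mu$. Under $\overline P^{\otimes n}$, the variable $\widetilde\Lambda=r^{-1}\sum_\mu\Lambda_\mu\mathbf 1\{\Lambda_\mu\le r/16\}$ has mean $1-Q^{\otimes n}(\Lambda>r/16)$ and variance at most $1/16$. Hence
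\[
\frac12\le\E\Big(1-\frac1r\sum_\mu\Lambda_\mu\Big)_+\le\E|1-\widetilde\Lambda|\le Q^{\otimes n}(\Lambda>r/16)+\frac14 .
\]
Under $Q^{\otimes n}$, the negative part of $\log\Lambda$ has mean at most $\E[1/\Lambda]=1$. Its positive part thus has mean at most $nD+1$. Markov's inequality gives $\log(r/16)\le4(nD+1)$, which is trivially true for $r\le16$ as well. Together with \eqref{eq:two}, this yields $\log(r/\delta)\le5nD+4+\log32\le20nD$.
\end{proof}

A \emph{network} $H$ is a simple graph with two marked terminals $u,u'$ and weight $\beta$ on every edge. Let $e(H)$ be its number of edges, and put
\[
\rho(H)=\frac{\P(X_u\ne X_{u'})}{\P(X_u=X_{u'})},\qquad \tau(H)=\E[X_uX_{u'}]=\frac{1-\rho(H)}{1+\rho(H)}.
\]
A single edge has $\rho=e^{-2\beta}$ and $\tau=\tanh\beta$. Summing out the non-terminal spins gives the usual rules for composing two networks:
\begin{equation}\label{eq:sp}
\begin{aligned}
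\text{in parallel:}&\quad\rho=\rho_1\rho_2,&\tau&=\frac{\tau_1+\tau_2}{1+\tau_1\tau_2};\\
\text{in series:}&\quad\rho=\frac{\rho_1+\rho_2}{1+\rho_1\rho_2}\le\rho_1+\rho_2,\quad&\tau&=\tau_1\tau_2 .
\end{aligned}
\end{equation}

We call $H$ a \emph{lock with slack $K$} if its terminals are non-adjacent and have degree at most $d-1$, its other nodes have degree at most $d$, and
\[
\rho(H)\le Ke^{-2\beta(d-1)}.
\]
For example, let $\Pi_m$ consist of $m$ parallel paths of length two. Then $\rho(\Pi_m)=\cosh(2\beta)^{-m}$, so
\begin{equation}\label{eq:trivial}
\Pi_{d-1}\text{ is a lock with slack }\min(2^{d},e^{2\beta d}).
\end{equation}

\begin{lemma}\label{lem:switch}
Take two disjoint copies of a network $H$, with terminals $u,u'$ and $v,v'$. Form $P$ by adding the edges $uv,u'v'$, and form $Q$ by adding the edges $uv',u'v$, all with weight $\alpha$. Then $D(Q\|P)\le8\rho(H)^2\alpha\tanh\alpha$.
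\end{lemma}

\begin{proof}
Write $\rho=\rho(H)$ and $\sigma=x_ux_v$, and call a copy \emph{broken} if its terminals disagree. By spin-flip symmetry, summing out the non-terminals leaves a common constant times a factor $\rho$ for each broken copy. The added edges contribute the following terms to the exponent.
\[
\begin{array}{c|ccc}
\text{number of broken copies}&0&1&2\\\hline
P&2\alpha\sigma&0&2\alpha\sigma\\
Q&2\alpha\sigma&0&-2\alpha\sigma
\end{array}
\]
The two partition functions are therefore equal, and $\log(Q/P)$ is $-4\alpha\sigma$ if both copies are broken and zero otherwise. Hence
\[
D(Q\|P)=\frac{4\alpha\rho^2\sinh2\alpha}{(1+\rho^2)\cosh2\alpha+2\rho}\le4\alpha\rho^2\tanh2\alpha\le8\rho^2\alpha\tanh\alpha.\qedhere
\]
\end{proof}

Suppose that $H$ is a lock with slack $K$ and at most $p^{4/5}/2$ nodes. Then $p\le(2r)^5$ in Lemma~\ref{lem:lift}, so $\log(p/\delta)\le6\log(r/\delta)$. If the resulting graphs belong to $\cG$, the two lemmas give
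\begin{equation}\label{eq:lockbound}
\min(n_1,n_2)\ge\frac1{960K^2}\,\frac{e^{4\beta(d-1)}}{\alpha\tanh\alpha}\log\frac p\delta .
\end{equation}
It remains to find sparse locks with bounded slack and polynomial size.

\subsection{Proof of Theorem 1a}

Call a network \emph{$k$-peelable} if its non-terminals can be deleted one by one, each having at most $k$ remaining neighbours when deleted. For such a network the graphs of Lemma~\ref{lem:switch} are $k$-degenerate, since peeling both copies leaves a matching.

\begin{lemma}\label{lem:layer}
For every $\eps\in(0,1]$ there is $A=A(\eps)\ge1$ with the following property. If $d\ge Ak$ and $\beta\sqrt d\ge(1+\eps)b_k$, then there is a $k$-peelable lock with slack $4e^4$ and at most $(2d)^{C_\eps}$ nodes.
\end{lemma}

We use two classical facts.
\begin{itemize}
\item[(F1)] The Ising model with uniform weight $\beta>0$ on a finite graph can be coupled with independent bond percolation of parameter $\tanh\beta$ so that the spins are constant on each open cluster. This is the Edwards--Sokal coupling combined with the comparison inequality for random-cluster measures \cite[\S1.4 and Thm.~3.21]{Gri06}.
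\item[(F2)] Fix $R\ge0$, place $\lfloor RN/2\rfloor$ independent uniformly random edges on $N$ nodes, and let $N\to\infty$. If $R<1$, the fraction of nodes in components of order $j$ converges in probability to $\pi_j(R)=e^{-Rj}(Rj)^{j-1}/j!$. Here $\sum_j\pi_j(R)=1$ and $\sum_jj\pi_j(R)=1/(1-R)$. If $R>1$, there is $\gamma=\gamma(R)>0$ such that some component has at least $\gamma N$ nodes with probability tending to one \cite{ER60}.
\end{itemize}
Repeated edges are bounded in probability in number, and do not affect (F2). In the proof of Lemma~\ref{lem:layer}, $\eps$ is fixed. The notation $o(1)$ and the phrase ``with high probability'' refer to $d/k\to\infty$, uniformly in $k$ and $\beta$.

\subsubsection{A layered network}

Choose $\eta\in(0,1)$ with $(1-\eta)^2(1+\eps)>1$. Choose numbers
\[
0=R_0<R_1=\tfrac16<R_2<\dots<R_{L-1}<1<R_L,\qquad R_{\ell+1}\le(1+\eps)R_\ell\quad(\ell\ge1),
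\]
depending only on $\eps$. For every $k\ge2$ they satisfy
\begin{equation}\label{eq:rec}
R_{\ell+1}\le(1+\eps)\,b_k^2\left(\frac k{1-R_\ell}-1\right),\qquad0\le\ell<L.
\end{equation}
For $\ell=0$, this follows from $b_k^2(k-1)\ge(1+\sqrt2)^{-2}>1/6$. For $\ell\ge1$, the AM--GM inequality and \eqref{eq:bk} give $kb_k^2/(1-R)+(1-R)\ge2b_k\sqrt k=1+b_k^2$ for $R<1$. This rearranges to $b_k^2(k/(1-R)-1)\ge R$.

Next choose $M=M(\eps)$ such that $\sum_{j>M}j\pi_j(R_\ell)\le\eta/2$ for all $\ell<L$. Since $k/2\le k-1$, we have
\begin{equation}\label{eq:trunc}
\sum_{j\le M}(kj-1)\pi_j(R_\ell)\ge(1-\eta)\left(\frac k{1-R_\ell}-1\right).
\end{equation}

Let $q=\lfloor(1-\eta)d/k\rfloor$. The network has layers $V_0,\dots,V_L$ with $|V_\ell|=(d-1)(d-2)q^{L-\ell}$, a set $Z$ of $d-1$ nodes, and two terminals. It has three kinds of edges.
\begin{itemize}
\item For $\ell<L$, each node of $V_\ell$ independently picks a uniform ordered $k$-tuple of distinct \emph{parents} in $V_{\ell+1}$, and is joined to them.
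\item The layer $V_L$ is split into $d-1$ fixed groups of size $d-2$. Each node of $Z$ is joined to all nodes of its own group.
\item Both terminals are joined to every node of $Z$.
\end{itemize}
Deleting $V_0,\dots,V_L,Z$ in this order shows that the network is $k$-peelable. It has at most $(L+2)d^{L+2}$ nodes. The terminals have degree $d-1$, and the nodes of $Z$ have degree $d$. The number of children of a node is binomial with mean at most $(1-\eta)d$, so it exceeds $d-k$ with probability at most $e^{-c_\eps d}$ once $d/k$ is large. By a union bound, all degrees are at most $d$ with high probability.

\subsubsection{Percolation through the layers}

Remove the terminals. Independently open each parent edge with probability
\[
t=\tanh\big((1+\eps)b_k/\sqrt d\big)\le\tanh\beta,
\]
and each edge between $V_L$ and $Z$ with probability $\tanh\beta$. Note that $kt=o(1)$ and $t^2d=(1-o(1))(1+\eps)^2b_k^2$. For now, probabilities are over both the graph and the percolation.

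\emph{Claim.} For each $\ell\le L$ we can define a multigraph $\Gamma_\ell$ on $V_\ell$ with $\lfloor R_\ell|V_\ell|/2\rfloor$ independent uniform edges such that, with high probability, the ends of each of its edges are joined by an open path. Moreover, $\Gamma_\ell$ depends only on the edges among $V_0,\dots,V_\ell$, their states, and auxiliary randomness.

For $\ell=0$, take the empty graph. Suppose that $\Gamma_\ell$ has been defined for some $\ell<L$, and condition on everything used so far. A component of $\Gamma_\ell$ of order $j$ has $kj$ edges to parents. Call it \emph{useful} if $j\le M$, exactly two of these edges are open, and they end at different nodes of $V_{\ell+1}$. For $j\le M$, this has probability at least
\[
\binom{kj}2t^2(1-t)^{kj}\Big(1-\frac1{|V_{\ell+1}|}\Big)=(1-o(1))\binom{kj}2t^2 .
\]
Different components behave independently. By symmetry, the two ends of a useful component form a uniform pair in $V_{\ell+1}$.

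Let $\widehat\pi_j$ be the fraction of $V_\ell$ in components of order $j$. The conditional expected number of useful components is at least
\[
(1-o(1))\,\frac{t^2k|V_\ell|}2\sum_{j\le M}(kj-1)\widehat\pi_j .
\]
By (F2), with high probability $\widehat\pi_j\ge(1-o(1))\pi_j(R_\ell)$ for all $j\le M$. Also $k|V_\ell|=(1-\eta-o(1))\,d\,|V_{\ell+1}|$. By \eqref{eq:trunc} and \eqref{eq:rec}, the expectation is then at least
\[
(1-o(1))(1-\eta)^2(1+\eps)^2b_k^2\Big(\frac k{1-R_\ell}-1\Big)\frac{|V_{\ell+1}|}2
\ge(1-o(1))(1-\eta)^2(1+\eps)\,\frac{R_{\ell+1}|V_{\ell+1}|}2 .
\]
The count is a sum of independent indicators, and $(1-\eta)^2(1+\eps)>1$. So it exceeds $R_{\ell+1}|V_{\ell+1}|/2$ with high probability, by Chebyshev's inequality. Let the edges of $\Gamma_{\ell+1}$ be the pairs given by the first $\lfloor R_{\ell+1}|V_{\ell+1}|/2\rfloor$ useful components, padded with independent uniform pairs if there are too few. With high probability no padding is needed and every component of $\Gamma_\ell$ lies within an open cluster. This proves the claim.

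Since $R_L>1$, the multigraph $\Gamma_L$ has with high probability a component of at least $\gamma|V_L|$ nodes, where $\gamma=\gamma(R_L)$. Choose such a component uniformly, and let $U$ be a uniform subset of it of size $\lceil\gamma|V_L|\rceil$. If there is no such component, choose $U$ uniformly from $V_L$. By symmetry, $U$ is a uniform subset of $V_L$ of that size, and it is independent of the states of the edges to $Z$. It misses any given $m$ nodes with probability at most $(1-\gamma)^m$.

Let $N$ be the number of nodes of $Z$ with no open edge to $U$. Averaging over the open edges gives $\E N\le d(1-\gamma\tanh\beta)^{d-2}$. Put $\beta'=\min(1,\beta)$, so that $\tanh\beta\ge\beta'/2$. As $N$ is an integer,
\[
\P(N>1/\beta)\le\P(N\ge1/\beta')\le\beta'd\,e^{-\gamma\beta'(d-2)/2}=o(1),
\]
because $\beta'd\ge\frac12\sqrt{d/k}\to\infty$. Thus, with high probability, one open cluster contains all but at most $1/\beta$ nodes of $Z$.

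For $d/k$ large, we may therefore fix a realisation of the graph that has all degrees at most $d$ and on which this last event has percolation probability at least $1/2$. The event is increasing, so this remains true when $t$ is raised to $\tanh\beta$. Let $S=\sum_{z\in Z}X_z$ in the Ising model without the terminals. By (F1), $|S|\ge d-1-2/\beta$ with probability at least $1/2$. Restoring the terminals multiplies the weight of a configuration by $e^{\beta(x_u+x_{u'})S}$. Hence
\[
\rho=\frac1{\E\cosh(2\beta S)}\le4e^4e^{-2\beta(d-1)},
\]
which proves Lemma~\ref{lem:layer}.\hfill$\Box$

\subsubsection{Finishing Up}

We claim that under the hypothesis of Theorem 1a there is always a $k$-peelable lock with slack $C_\eps$ and at most $(2d)^{C_\eps}$ nodes. If $d\ge Ak$, this is Lemma~\ref{lem:layer}. If $d<2A$ or $\beta d<3\sqrt A$, use the $2$-peelable network $\Pi_{d-1}$ and \eqref{eq:trivial}. In the remaining case, put $k'=\lfloor d/A\rfloor$. Then $2\le k'\le k$ and $k'\ge d/(2A)$, so
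\[
\beta\sqrt d\ge3\sqrt{A/d}\ge2/\sqrt{k'}\ge(1+\eps)b_{k'},
\]
and Lemma~\ref{lem:layer} applies with $k'$ in place of $k$. Now \eqref{eq:lockbound} gives \eqref{eq:main}.

For $\cG_{p,d}$, take $k=d$ and $\eps=1$. The hypothesis on $\beta$ holds when $\beta d\ge2$, and otherwise $\Pi_{d-1}$ has slack $e^4$.\hfill$\Box$

\subsection{Proof of Theorem 1b}

Call a network \emph{admissible} if it is built from single edges by series and parallel compositions, has maximum degree at most $d$, and has non-adjacent terminals. If $H$ is an admissible lock, each graph in Lemma~\ref{lem:switch} is $H$ in parallel with the series composition of an edge, $H$ and an edge. It is therefore series-parallel. By \eqref{eq:lockbound}, it suffices to find an admissible lock with slack $C$ and at most $8d^4$ nodes.

For $d$ below any absolute constant, \eqref{eq:trivial} provides one. We thus assume that $d$ is large.

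\subsubsection{Strengthening a network}

\begin{lemma}\label{lem:fan}
Let $H$ be admissible with terminal degrees at most $d/3$. Suppose that $2d\rho(H)\le e^{-2\beta m}$ for an integer $1\le m\le d$. Then for every integer $1\le s\le d$ there is an admissible $H'$ with terminal degrees $s$, with $e(H')\le4s\,e(H)$, and with
\[
\rho(H')\le3^{\lceil s/m\rceil}e^{-2\beta s}.
\]
\end{lemma}

\begin{proof}
Define networks $F_j$, whose first terminal we call the \emph{hub}. Let $F_1$ be an edge. Let $F_{j+1}$ be an edge in parallel with the series composition of $F_j$ and $H$. So $F_j$ is a fan: the hub has $j$ neighbours, and consecutive neighbours are tied by copies of $H$. Induction with \eqref{eq:sp} gives $\rho(F_j)\le e^{-2\beta j}+(j-1)\rho(H)$.

Put $F_j$, $H$ and a reversed $F_j$ in series, so that the two hubs are the terminals. Each neighbour of a hub has degree at most $2d/3+1\le d$. This network has at most $4j\,e(H)$ edges, and for $j\le m$ it has
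\[
\rho\le2e^{-2\beta j}+2d\rho(H)\le3e^{-2\beta j}.
\]
Write $s$ as a sum of $\lceil s/m\rceil$ positive integers $j\le m$, and put the corresponding networks in parallel.
\end{proof}

\subsubsection{A starting network}

Let $s=\lfloor d/3\rfloor$ and $H_0=\Pi_s$. Since $\beta\ge\sqrt{3/d}$,
\[
\tau(H_0)\ge\tanh\Big(\frac s2\log\cosh\big(2\sqrt{3/d}\big)\Big).
\]
The right side tends to $\tanh1>3/4$, so $\tau(H_0)\ge3/4$ for large $d$. This is too weak for Lemma~\ref{lem:fan}, and we first amplify it with binary trees. What matters is that $2(3/4)^2>1$, the Kesten--Stigum condition.

Let $T_0$ be an edge, with terminals called the \emph{hub} and the \emph{root}. Form $T_{j+1}$ by attaching $H_0$ in series at the root of $T_j$, and putting two copies of the result in parallel. The hub of $T_j$ has degree $2^j$, the root has degree at most $2s$, and all other nodes have degree at most $3s\le d$. By \eqref{eq:sp}, the correlations $\tau_j=\tau(T_j)$ satisfy
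\[
\tau_{j+1}\ge\frac{\frac32\tau_j}{1+\frac9{16}\tau_j^2}\ge\min\Big(\frac15,\ 2^{0.54}\tau_j\Big).
\]
Let $J$ be the least integer with $2^{0.54J}\ge\sqrt d$. Then $2^J\le2d^{0.93}$, and $\tau_J\ge\min(1/5,\sqrt d\tanh\beta)=1/5$.

Put $T_J$, $H_0$ and a reversed $T_J$ in series, with the hubs as terminals. This network has at most $6\cdot2^Je(H_0)$ edges. It has $\tau\ge0.03$, and hence $\rho\le e^{-0.06}$. Let $H_1$ consist of $\lfloor s/2^J\rfloor$ parallel copies of it. Then $H_1$ is admissible with terminal degrees at most $d/3$, and for large $d$,
\[
e(H_1)\le2d\,e(H_0),\qquad\rho(H_1)\le\exp(-c\,d^{0.07})\le d^{-2}.
\]

\subsubsection{Finishing Up}

We next find an admissible $H_2$ with terminal degrees $s$ and $\rho(H_2)\le e^{-0.4\beta d}$. If $\beta>1$, take $H_2=H_0$, since then $\cosh2\beta\ge e^{1.3\beta}$. If $\beta\le1$, apply Lemma~\ref{lem:fan} to $H_1$ with $m=\lceil3/\beta\rceil\le d$. Its hypothesis holds because $\beta m\le4$ and $2/d\le e^{-8}$. Since $\beta d\ge\sqrt{3d}$ is large, the resulting network has
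\[
\rho(H_2)\le3^{1+\beta s/3}e^{-2\beta s}\le3e^{-1.6\beta s}\le e^{-0.4\beta d}.
\]

Finally, apply Lemma~\ref{lem:fan} to $H_2$, with $m=\lceil d/6\rceil$ and terminal degree $d-1$. The hypothesis holds because $2d\,e^{-0.4\beta d}\le e^{-\beta d/3-2\beta}$ for large $d$. We obtain an admissible lock with slack $3^6$. It is connected and has at most $4d\cdot\frac{4d}3\cdot2d\cdot\frac{2d}3<8d^4-1$ edges, so it has at most $8d^4$ nodes.\hfill$\Box$

\subsection{Proof of Theorem 2}

\subsubsection{Reduction to a second moment bound}

The Hellinger affinity between spins in fields $h$ and $h+y$ is
\[
\aff(h,h+y)=\frac{\cosh(h+y/2)}{\sqrt{\cosh h\,\cosh(h+y)}}.
\]
We have $\cosh h\cosh(h+y)=\cosh^2(h+y/2)+\sinh^2(y/2)$ and $\cosh(h+y)\le4\cosh h\cosh^2(y/2)$. Therefore
\begin{equation}\label{eq:aff}
1-\aff(h,h+y)\ge\frac{1-\aff(h,h+y)^2}2\ge\frac18\sech^2(h)\tanh^2(y/2).
\end{equation}

Fix a model $P_\theta$ in the class and a node $i$. A \emph{candidate} is a vector $w=(w_j)_{j\ne i}$ with at most $d$ non-zero entries, each of magnitude in $[\alpha,\beta]$. The true row $\theta_i$ is a candidate. Let $W$ be the symmetric difference of the supports of $w$ and $\theta_i$, and let $m=|W|\le2d$. Put
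\[
\Delta=w-\theta_i,\qquad g=\tanh\big(\langle\Delta,X\rangle/2\big),\qquad f=\sech(h_i)\,g .
\]

\begin{lemma}\label{lem:mle}
Let $\kappa\in(0,1]$. Suppose that $\E f^2\ge8\kappa m$ for every model in $\cI(\cG)$, every node and every candidate. Then the graph can be learned with error less than $\delta/4$ from $n$ samples whenever
\[
n>\frac2\kappa\Big(\log\frac{8p^2}\delta+d\log\Big(2+\frac{4\beta d}\kappa\Big)\Big).
\]
\end{lemma}

\begin{proof}
Let $q_w(x)=e^{x_i\langle w,x\rangle}/(2\cosh\langle w,x\rangle)$. Estimate the neighbourhood of $i$ by the support of a candidate that maximises $\prod_tq_w(X^{(t)})$ over the samples $X^{(t)}$. By \eqref{eq:aff}, $\E\sqrt{q_w/q_{\theta_i}}\le1-\kappa m$.

Round the magnitudes of the non-zero entries of the maximiser down to the grid $\alpha+\frac\kappa{2d}\mathbb Z_{\ge0}$. This preserves its support. Since $\log q_w$ is $2$-Lipschitz in $\langle w,x\rangle$, the rounded candidate satisfies $\prod_t(q_w/q_{\theta_i})(X^{(t)})\ge e^{-n\kappa}$. For a fixed candidate with $m\ge1$, Markov's inequality applied to the square root bounds the probability of this by $e^{n\kappa/2}(1-\kappa m)^n\le e^{-n\kappa m/2}$.

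For each $m$ there are at most $p^m$ supports, and each carries at most $B=(2+4\beta d/\kappa)^d$ grid points. So some neighbourhood is wrong with probability at most
\[
pB\sum_{m\ge1}(pe^{-n\kappa/2})^m\le2p^2Be^{-n\kappa/2}<\delta/4.\qedhere
\]
\end{proof}

Comparing the two learned graphs gives a $\delta$-reliable detector. It remains to verify the hypothesis of Lemma~\ref{lem:mle}, for which we may assume $m\ge1$.

Let $x^j$ be $x$ with coordinate $j$ flipped, and let $\nabla_jF(x)=x_j(F(x)-F(x^j))/2$. Both $\nabla_jF$ and $F-x_j\nabla_jF$ are free of $x_j$. Conditioning on the other coordinates therefore gives
\begin{equation}\label{eq:ibp}
\E[(X_j-\tanh h_j)F]=\E[\sech^2(h_j)\,\nabla_jF]\qquad\text{for every }F.
\end{equation}

For $j\in W$ we have $|\Delta_j|\ge\alpha$; let $s_j$ be the sign of $\Delta_j$. Let $\mathcal E$ be the event $|\langle\Delta,X\rangle|\le2$. The function $\tanh$ is increasing, and $|\tanh(a+z)-\tanh a|\ge\frac12\sech^2(a)|\tanh z|$. Since $\sech^21>0.4$ and $\tanh^21>1/2$, it follows that
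\begin{equation}\label{eq:grad}
s_j\nabla_jg\ge\tfrac1{10}\tanh\alpha\cdot\mathbf 1_{\mathcal E}\quad(j\in W),\qquad\text{and}\qquad g^2\ge\tfrac12\ \text{ outside }\mathcal E .
\end{equation}

\subsubsection{Below the threshold}

The threshold enters through the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:field}
If $\beta\sqrt d\le(1-\eps)b_k$, then every model in $\cI(\cO_{p,d,k})$ has $\E h_j^2\le\eps^{-2}$ for all $j$.
\end{lemma}

Under this hypothesis $\beta\le1/2$, $\beta^2d\le1$, and $\beta k\le\beta\sqrt{kd}\le1$. Put $T=\sqrt8/\eps$, so that $\P(|h_j|>T)\le1/8$ for every $j$. If $\P(\mathcal E)<1/2$, then \eqref{eq:grad} gives $\E f^2\ge\frac3{16}\sech^2T\ge c_\eps m\alpha^2$, because $m\alpha^2\le2$.

Now suppose that $\P(\mathcal E)\ge1/2$. Let $Y_j=X_j-\tanh h_j$ and $Y=\sum_{j\in W}s_jY_j$. We have $\E Y_j^2\le1$, and \eqref{eq:ibp} gives $|\E Y_jY_l|\le|\theta_{jl}|$ for $j\ne l$. The orientation shows that $W$ spans at most $km$ edges. Hence $\E Y^2\le m+2\beta km\le3m$.

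Write $\psi=\sech h_i$, so that $f=\psi g$ and $\nabla_jf(x)=\psi(x^j)\nabla_jg(x)+g(x)\nabla_j\psi(x)$. Flipping one spin changes $\psi$ by a factor of at most $e^{2\beta}$. So $\psi(x^j)\ge\psi(x)/e$ and $|\nabla_j\psi|\le2\beta\psi$. The event $\mathcal E\cap\{|h_i|\le T,\ |h_j|\le T\}$ has probability at least $1/4$. By \eqref{eq:ibp} and \eqref{eq:grad},
\[
s_j\E[Y_jf]\ge\frac{\sech^3T}{40e}\tanh\alpha-2\beta\,\E|f|\qquad(j\in W).
\]
Summing over $W$ and applying the Cauchy--Schwarz inequality gives
\[
c_\eps m\alpha\le(\sqrt{3m}+2\beta m)\sqrt{\E f^2}\le5\sqrt{m\,\E f^2}.
\]
In both cases $\E f^2\ge c_\eps m\alpha^2$. Lemma~\ref{lem:mle} with $\kappa=c_\eps\alpha^2$ proves Theorem 2a.\hfill$\Box$

\subsubsection{Arbitrary graphs}

This time let
\[
Y_j=\cosh^2(h_j)(X_j-\tanh h_j)=\tfrac12X_j\big(1+e^{-2X_jh_j}\big),\qquad Y=\sum_{j\in W}s_jY_j .
\]
Since $h_j$ does not involve $X_j$, \eqref{eq:ibp} gives $\E[Y_jF]=\E\nabla_jF$ for every $F$. Also $\E Y_j^2=\E\cosh^2h_j\le e^{2\beta d}$. For $j\ne l$, the identity $\E e^{-2X_lh_l}=1$ yields
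\[
|\E Y_jY_l|\le\E|\nabla_jY_l|\le\tfrac14\big(e^{4|\theta_{jl}|}-1\big).
\]
As $d\ge2$, we have $\frac d2(e^{4\beta}-1)\le e^{2\beta d}-1$. Hence $\E Y^2\le2me^{2\beta d}$.

If $\P(\mathcal E)\ge1/2$, then $\E[Yg]\ge m\tanh\alpha/20$ by \eqref{eq:grad}, and so
\[
\E g^2\ge\frac{m\tanh^2\alpha}{800\,e^{2\beta d}}.
\]
If $\P(\mathcal E)<1/2$, then $\E g^2\ge1/4$, and the same bound follows from $m\tanh^2\alpha\le2\beta d\le e^{2\beta d}$. Finally, $f^2\ge e^{-2\beta d}g^2$. Lemma~\ref{lem:mle} with $\kappa=e^{-4\beta d}\tanh^2\alpha/6400$ proves Theorem 2b.\hfill$\Box$

\subsection{Proofs of Corollary 3 and Theorem 4}

Only the lower bound in the first case of Corollary 3 is not contained in Theorems 1 and 2. For it, apply Lemma~\ref{lem:lift} with $P$ two isolated nodes and $Q$ one edge of weight $\alpha$. Here $D(Q\|P)\le\alpha\tanh\alpha\le\alpha^2$.\hfill$\Box$

\medskip
For the necessity in Theorem 4, let $P$ be the lock constructed for the corresponding part of Theorem 1, and write $\rho$ for its disagreement odds. Let $Q$ add an edge of weight $\alpha$ between the terminals. The graph remains $k$-degenerate or series-parallel, as the case may be, and has degree at most $d$. The ratio $Q/P$ depends only on $x_ux_{u'}$, and the odds of disagreement change from $\rho$ to $\rho e^{-2\alpha}$. Hence
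\[
D(Q\|P)\le\chi^2(Q\|P)=\frac{\rho(1-e^{-2\alpha})^2}{(1+\rho e^{-2\alpha})^2}\le4\rho\tanh^2\alpha ,
\]
and Lemma~\ref{lem:lift} gives the claim.

For sufficiency, suppose that the edge $ij$ is inserted with weight $y$. In the model without it, $i$ has degree at most $d-1$, so the law of $X_iX_j$ is that of a spin in a field $h$ with $|h|\le\beta(d-1)$. The insertion changes this field to $h+y$. By \eqref{eq:aff}, the two laws are at Hellinger distance $\sqrt{1-\aff}\ge\sqrt\kappa$, where $\kappa=e^{-2\beta(d-1)}\tanh^2\alpha/32$.

Declare a change if, for some pair $ij$, the two empirical laws of $X_iX_j$ are at Hellinger distance at least $\sqrt\kappa/2$. By the triangle inequality, this is correct whenever every empirical law is at distance less than $\sqrt\kappa/4$ from its true law. The divergence is at least twice the squared Hellinger distance. So, by the binomial Chernoff bound, each of these at most $p^2$ conditions fails with probability at most $2e^{-n\kappa/8}$, where $n=\min(n_1,n_2)$. The risk is at most $4p^2e^{-n\kappa/8}$, which is less than $\delta$ under the stated condition.\hfill$\Box$

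\section{Discussion}\label{sec:disc}

Dense subgraphs are not what makes change detection expensive. Bounding the degeneracy moves the onset of the exponential cost from $\beta\asymp1/d$ to $\beta\asymp1/\sqrt{kd}$, but beyond that point it does not reduce the cost. Several questions remain.

\begin{enumerate}
\item For series-parallel graphs we have only placed the transition in the range $\sqrt2-1\le\beta\sqrt d\le\sqrt3$. Is it sharp, and where is it? The same can be asked for planar graphs. For $k$-degenerate graphs, the window around $b_k$ is not covered.
\item The upper and lower bounds in Corollary 3 match only when $\log p$ exceeds a polynomial in $d$ and $\log(1/\alpha)$. For $\beta>1$, Theorems 1 and 2b also differ by a factor $e^{O(\beta)}$. The constants in Theorem 1 have not been optimised and are very poor, especially in the tree step of Theorem 1b.
\item The detector of Theorem 2a searches over all neighbourhoods. In its regime $\beta d$ can be of order $\sqrt{d/k}$, so the guarantees of \cite{VMLC16,KM17} are superpolynomial in $d$ for fixed $k$. Can a polynomial time method attain the rate $\alpha^{-2}\log p$ all the way up to the threshold?
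\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:field}}\label{app}

Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of the graph. Its Bethe Hessian is $\mathsf B(s)=I-s\mathsf A+s^2(\mathsf D-I)$. We first bound this matrix from below, and then compare correlations with its inverse, as in \cite{SKZ17}.

\begin{enumerate}
\item[a)] Let $0<s\le\beta$ and $a=s\sqrt{d/k}$, so that $s^2\le a\le1$. Orient the edges with out-degrees at most $k$. On an edge $u\to v$ use $2sz_uz_v\le az_u^2+(s^2/a)z_v^2$. Since in-degrees are at most $d$,
\begin{align*}
z^\top\mathsf B(s)z&=(1-s^2)\|z\|^2+\sum_{u\to v}\big(s^2z_u^2+s^2z_v^2-2sz_uz_v\big)\\
&\ge\big(1-s^2-k(a-s^2)-ds^2(1/a-1)\big)\|z\|^2\\
&\ge\big(1-2s\sqrt{kd}+s^2d\big)\|z\|^2 .
\end{align*}
By \eqref{eq:bk}, the last coefficient is $(1-s\sqrt d/b_k)(1-s\sqrt d\,b_k)$, and both factors are at least $\eps$. Thus $\mathsf B(s)\succeq\eps^2I$ for all $s\in[0,\beta]$.

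\item[b)] Let $\mathsf A_\ell(u,v)$ count the non-backtracking walks of length $\ell$ from $u$ to $v$. Then $\mathsf A_0=I$, $\mathsf A_1=\mathsf A$, $\mathsf A_2=\mathsf A^2-\mathsf D$, and $\mathsf A_{\ell+1}=\mathsf A_\ell\mathsf A-\mathsf A_{\ell-1}(\mathsf D-I)$ for $\ell\ge2$. For small $s$ this gives
\[
\sum_{\ell\ge0}s^\ell\mathsf A_\ell=(1-s^2)\,\mathsf B(s)^{-1}.
\]
Each entry on the left is a power series with non-negative coefficients. By Pringsheim's theorem, its radius of convergence, if finite, is a singular point. By a), the right side has no singularity in $[0,\beta]$. So the identity holds at $s=\beta$.

\item[c)] The Griffiths--Ginibre inequality \cite{Gin70} says that $|\E_\theta X_uX_v|\le\E_{|\theta|}X_uX_v$. Fisher's inequality \cite{Fis67} bounds the latter by the sum, over self-avoiding paths from $u$ to $v$, of the product of $\tanh|\theta_e|$ along the path. Such paths are non-backtracking, and $\tanh|\theta_e|\le\beta$. Hence $|\E X_uX_v|\le\mathsf B(\beta)^{-1}(u,v)$ for all $u,v$. With $z_u=|\theta_{ju}|$, we conclude that
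\[
\E h_j^2\le z^\top\mathsf B(\beta)^{-1}z\le\beta^2d/\eps^2\le\eps^{-2}.\tag*{$\Box$}
\]
\end{enumerate}

\end{document}
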